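\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{clm}{Claim}
\newcommand{\veps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\chck}{\mathsf{check}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}

\begin{document}

\title{Clustering What Matters by Farthest-First Traversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{(A Short Deterministic Outlier to Outlier-Free Reduction)}
\institute{}
\maketitle

\begin{abstract}
Jaiswal and Kumar proved that a constrained $k$-median or $k$-means problem
with $m$ outliers reduces to $\left(\frac{k+m}{\veps}\right)^{O(m)}$ instances
without outliers, losing a factor $1+\veps$ in the approximation ratio. Their
proof combines an approximation algorithm for unconstrained clustering,
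distance-based sampling, minimum-cost $b$-matching and a rerouting argument.
We prove the same theorem, and its labelled version, with none of these. Our
reduction cuts the input into cells by farthest-first traversal, guesses how
many outliers each cell contains, and deletes that many arbitrary points from
it. The analysis is one pigeonhole argument and one exchange. The reduction is
deterministic and creates $\left(O(k/m+\veps^{-z})\right)^m$ instances, where
$z=1$ for $k$-median and $z=2$ for $k$-means.
\end{abstract}

\section{Introduction}

In the $k$-median and $k$-means problems, one splits a set of points into $k$
clusters and gives each cluster a center. Every point pays its distance, or its
squared distance, to its center. Two kinds of side conditions are common. A
\emph{constraint}, such as a capacity or a fairness requirement, rules out some
clusterings. An \emph{outlier} budget lets a solution discard up to $m$ points
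for free.

Jaiswal and Kumar~\cite{jk23} showed that, for a broad class of constraints,
any approximation algorithm can be made to handle outliers with almost no loss
in its ratio. The overhead depends only on $k$, $m$ and the accuracy. Among
the consequences are fixed-parameter approximation algorithms for clustering
with both hard capacities and outliers. This note gives an elementary proof of
their theorem that takes about a page and relies on no earlier clustering
result.

\subsection{Preliminaries}

We work in the model of~\cite{jk23}. A metric space with distance $D$ contains
a finite set $X$ of input points and a set $F$ of permitted centers. We write
$D(x,S)=\min_{y\in S}D(x,y)$ and $[k]=\{1,\dots,k\}$. A \emph{solution} to an
instance $\cI=(X,F,k,m,\chck,\cost)$ is a partition $X_0,X_1,\dots,X_k$ of $X$
together with centers $f_1,\dots,f_k\in F$. The points of $X_0$ are the
outliers.
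\begin{itemize}
\item The solution is \emph{feasible} if $|X_0|\le m$ and the predicate $\chck$
accepts it. This predicate is an arbitrary function of the sizes
$|X_1|,\dots,|X_k|$ and the centers $f_1,\dots,f_k$.
\item Its $\cost$ is $\sum_{i\in[k]}\sum_{x\in X_i}D^z(x,f_i)$, where $z=1$ for
$k$-median and $z=2$ for $k$-means.
\end{itemize}
The least cost of a feasible solution is $\opt(\cI)$. In the \emph{labelled}
version the instance also has a map $\sigma:X\to L$ onto a set of $\ell$
labels, and $\chck$ may also depend on the numbers $|X_i\cap\sigma^{-1}(l)|$
for $i\in[k]$ and $l\in L$.

For $Y\subseteq X$, let $\cI_Y$ be the \emph{outlier-free} instance with input
points $X\setminus Y$, no outliers, and everything else as in $\cI$. If
$|Y|\le m$, then a feasible solution to $\cI_Y$, with $X_0=Y$ added, is a
feasible solution to $\cI$ of the same cost.

We are given an $\alpha$-approximation algorithm $\A$ for outlier-free
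instances, which returns a feasible solution or reports failure. Let
$T_{\A}(n)$ bound the time of one call on an input of size at most $n$,
including the linear time to pass the input and add up the cost of the answer.
Evaluating a distance takes unit time. We assume $k,m\ge1$ and $0<\veps\le1$.

\subsection{Our results}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\cI$ be a feasible instance of size $n$ of a constrained clustering
problem with $m$ outliers. A deterministic reduction finds a feasible solution
of cost at most $\alpha(1+\veps)\opt(\cI)$ using at most
\[
q=\left(O\!\left(\frac km+\frac1{\veps^z}\right)\right)^{m}
\le\left(\frac{k+m}{\veps}\right)^{O(m)}
\]
calls to $\A$. The total time is
$q\cdot T_{\A}(n)+O\!\left(n(k+m/\veps^z)\right)+O(qm)$.
\end{theorem}

\begin{theorem}[Main Theorem: labelled version]\label{thm:labelled}
Theorem~\ref{thm:main} holds for instances with $\ell$ labels, with
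\[
q=\left(O\!\left(\frac{\ell k}m+\frac{\ell}{\veps^z}\right)\right)^{m}
\le\left(\frac{(k+m)\ell}{\veps}\right)^{O(m)}.
\]
\end{theorem}

These statements imply Theorems~1 and~2 of~\cite{jk23}. There the same ratio
is obtained with high probability, with the larger of the two bounds on $q$,
in time
\[
T_{\C}(n)+q\cdot T_{\A}(n)
+O\!\left(n\Big(k+\frac{m^{z+1}\log m}{\veps^z}\Big)\right)
+O\!\left(q\ell m^2(k+m)^3\right).
\]
Here $\ell=1$ if there are no labels, and $T_{\C}$ is the running time of a
constant-factor approximation algorithm $\C$ for unconstrained clustering. As
in~\cite{jk23}, we run $\A$ only on unweighted subsets of $X$ in the original
metric, so the applications of those theorems carry over. If $\A$ is
randomized, our success probability is at least that of a single call to $\A$.

\subsection{Comparison with earlier work}

Reductions of this type began with Bhattacharya et al.~\cite{bgjk20}, who used
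$D^2$-sampling for Euclidean $k$-means. Agrawal et al.~\cite{aisx23} handled
general metrics by sampling a coreset from rings around an approximate solution
with $k+m$ centers. Dabas, Gupta and Inamdar~\cite{dgi23} extended that method
to capacity and fairness constraints. Both coreset analyses rest on
concentration bounds. More recently, Zhang et al.~\cite{z26} gave a
sampling-based reduction for $k$-median with $(k/m+1/\veps)^{O(m)}$ instances.
For that problem, the form of our bound on $q$ is therefore due to them.

The closest work is that of Jaiswal and Kumar~\cite{jk23}, whose proof is the
only earlier one we know for the full class of constraints. It has five steps.
\begin{enumerate}
\item Run $\C$ with $k+m$ centers and compare its cost with $\opt(\cI)$.
\item Split the optimal outliers into those far from these centers and those
near them, and show that a $D^z$-sample probably contains all the far ones.
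\item Guess the number of near outliers at each center, and choose proxies for
them by a minimum-cost $b$-matching.
\item Repair the map from outliers to proxies along its paths and cycles, since
a proxy at one center may be an outlier at another.
\item Exchange outliers with proxies, keeping the cluster sizes, and bound the
change in cost separately for $z=1$ and $z=2$.
\end{enumerate}
We keep two of their ideas: guessing counts, and the size-preserving exchange.
One greedy loop replaces $\C$, the far/near split, the sampling and the
matching. Step~4 disappears because our proxies come from disjoint cells.

Our other ingredients also have precedents. Farthest-first traversal and its
pigeonhole analysis are due to Gonzalez~\cite{g85}. Ceccarello, Pietracaprina
and Pucci~\cite{cpp19} continue the traversal past $k+m$ steps to build
coresets for $k$-center with outliers. Jiang and Lou~\cite{jl25} build coresets
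for $k$-median with outliers using partitions into parts of diameter
$O(\veps\cdot\opt/m)$, and preserve the number of points in each part. Their
basic partition is derived from an approximate solution. Our contribution is
the observation that the traversal alone produces such a partition, and that
the reduction needs nothing more.

\subsection{Our Techniques}

Run the traversal for $k+m+s$ steps, and let $r$ be the largest remaining
distance to the chosen points. The same number $r$ bounds both the error and
the optimum. The Voronoi cells of the chosen points have diameter at most $2r$.
So, for $k$-median, deleting the wrong points from the right cells adds at most
$2rm$ to the cost. On the other hand, the chosen points are at least $r$ apart,
so in any solution at least $s$ of them pay $r/2$ or more. Taking $s$ to be a
large multiple of $m/\veps$ makes the first quantity an $\veps$-fraction of the
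second. For $k$-means, we do the same calculation in the Euclidean norm.

\section{Algorithm}

Set
\[
s=\left\lceil m\,(12/\veps)^z\right\rceil
\qquad\text{and}\qquad N=k+m+s .
\]
Algorithm~\ref{alg} is the whole reduction. Ties are broken arbitrarily. If $X$
is small, the points $p_j$ may repeat and some cells may be empty. This needs
no special treatment.

\medskip
\begin{algorithm}[H]
\caption{Reduction to outlier-free instances.}\label{alg}
Choose any $p_1\in X$. For $j=2,\dots,N$, choose $p_j\in X$ farthest from
$\{p_1,\dots,p_{j-1}\}$.\label{l:traverse}\;
Partition $X$ into \emph{cells} $P_1,\dots,P_N$ by sending each point to a
nearest $p_j$. List the points of each cell in any order.\label{l:cells}\;
\For{all integers $t_1,\dots,t_N$ with $0\le t_j\le|P_j|$ and
$\sum_j t_j\le m$}{
  Let $Y$ consist of the first $t_j$ points of $P_j$, for every $j$.\;
  Run $\A$ on $\cI_Y$.\;
}
Return the cheapest solution found, with its set $Y$ as the outliers.\;
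\end{algorithm}

\section{Analysis}

Fix an optimal solution $(X_0,X_1,\dots,X_k,f_1,\dots,f_k)$ to $\cI$. For
$x\in X_i$ with $i\ge1$, write $f(x)=f_i$. Let
\[
r=\max_{x\in X}D\big(x,\{p_1,\dots,p_N\}\big).
\]
Every point of $P_j$ is within $r$ of $p_j$, so every cell has diameter at most
$2r$. We first show that $r$ is small.

\begin{clm}\label{cl:radius}
$2r\,m^{1/z}\le\frac{\veps}{3}\,\opt(\cI)^{1/z}$.
\end{clm}

\begin{proof}
We may assume $r>0$. For $i<j$, the choice of $p_j$ gives
\[
D(p_i,p_j)\ge D\big(p_j,\{p_1,\dots,p_{j-1}\}\big)
=\max_{x\in X}D\big(x,\{p_1,\dots,p_{j-1}\}\big)\ge r .
\]
Thus $p_1,\dots,p_N$ are distinct, and each of the $k$ centers is at distance
less than $r/2$ from at most one of them. At most $m$ of them are outliers.
This leaves at least $N-k-m=s$ points that each pay at least $(r/2)^z$. Hence
\[
\opt(\cI)\ge s\,(r/2)^z\ge m\,(6r/\veps)^z,
\]
and the claim follows on taking $z$-th roots. \qed
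\end{proof}

Next we show that only the number of points deleted from each cell matters.

\begin{lemma}\label{lem:swap}
Suppose $Y\subseteq X$ satisfies $|Y\cap P|=|X_0\cap P|$ for every cell $P$.
Then $\cI_Y$ has a feasible solution of cost at most $(1+\veps)\opt(\cI)$.
\end{lemma}

\begin{proof}
Each cell contains equally many points of $Y\setminus X_0$ and of
$X_0\setminus Y$. Pair them off inside the cell. Let $\pi$ be the permutation
of $X$ that swaps the two points of each pair and fixes all other points. Then
$\pi(X_0)=Y$, so $\pi(X_1),\dots,\pi(X_k)$ partition $X\setminus Y$. Give
$\pi(X_i)$ the center $f_i$. The cluster sizes and the centers have not
changed, so this is a feasible solution to $\cI_Y$. Its cost is
$W=\sum_{x\in X\setminus X_0}D^z(\pi(x),f(x))$.

The only points of $X\setminus X_0$ that $\pi$ moves are those in $Y$. There
are at most $m$ of them, and each moves by at most $2r$. By the triangle
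inequality, first for $D$ and then for the $z$-norm of vectors,
\begin{align*}
W^{1/z}
&\le\Big(\sum_{x\in X\setminus X_0}D^z(x,f(x))\Big)^{1/z}
   +\Big(\sum_{x\in X\setminus X_0}D^z(\pi(x),x)\Big)^{1/z}\\
&\le\opt(\cI)^{1/z}+2r\,m^{1/z}
 \;\le\;\Big(1+\frac{\veps}{3}\Big)\opt(\cI)^{1/z},
\end{align*}
where the last step is Claim~\ref{cl:radius}. Finally,
$(1+\veps/3)^z\le1+\veps$ because $z\le2$ and $\veps\le1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Every set $Y$ that the algorithm tries has at most $m$ points, so every
solution it finds is feasible for $\cI$. One iteration has $t_j=|X_0\cap P_j|$
for all $j$. By Lemma~\ref{lem:swap}, the call to $\A$ in that iteration
returns a solution of cost at most $\alpha(1+\veps)\opt(\cI)$. The output costs
no more.

The number of $N$-tuples of non-negative integers with sum at most $m$ is
\[
q=\binom{N+m}{m}\le\left(\frac{e(N+m)}{m}\right)^{m}
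=\left(O\!\left(\frac km+\frac1{\veps^z}\right)\right)^{m}.
\]
Lines~\ref{l:traverse} and~\ref{l:cells} take $O(nN)=O(n(k+m/\veps^z))$ time if
each point remembers the nearest $p_j$ chosen so far. For the loop, store a
tuple as a sorted list of at most $m$ cell indices, with $j$ repeated $t_j$
times. Moving to the lexicographically next list, testing that
$t_j\le|P_j|$, and reading off $Y$ then take $O(m)$ time. So the loop takes
$q\cdot T_{\A}(n)+O(qm)$ time. \qed
\end{proof}

\subsection*{Extension to labelled version}

To prove Theorem~\ref{thm:labelled}, split the cells by label after
line~\ref{l:cells}, and run the loop over the $N\ell$ cells
$P_j\cap\sigma^{-1}(l)$. Splitting takes $O(n+N\ell)=O(nN)$ time.
Claim~\ref{cl:radius} does not involve the cells, and the new cells still have
diameter at most $2r$. The permutation $\pi$ of Lemma~\ref{lem:swap} keeps each
point in its cell, so it now preserves labels. Hence $\pi(X_i)$ has as many
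points of each label as $X_i$, and the solution built in the lemma is again
feasible. The rest of the proof is unchanged, with
\[
q=\binom{N\ell+m}{m}\le\left(\frac{e(N\ell+m)}{m}\right)^m
=\left(O\!\left(\frac{\ell k}m+\frac{\ell}{\veps^z}\right)\right)^{m}.
\]
This proves Theorem~\ref{thm:labelled}. \qed

\section{Conclusion and Open Problems}

After $O(k+m/\veps^z)$ steps of farthest-first traversal, the points of a cell
are interchangeable as outliers, and the reduction of Jaiswal and Kumar follows
by counting. The list of candidate outlier sets is built without looking at $F$
or $\chck$, so one list serves all constraints at once.

Any list with this property needs $\binom{k+m}{m}$ members in the worst case.
To see this, let $X$ consist of $k+m$ distinct points, let $F$ be any $k$ of
them, and impose no constraint. The optimum is $0$, and only $Y=X\setminus F$
attains it. This accounts for the term $k/m$ in our bound. We do not know
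whether the term $\veps^{-2}$ for constrained $k$-means can be lowered to
$\veps^{-1}$, or how much a reduction can gain by inspecting $F$ and $\chck$.

\end{document}
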